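# The Price of Unimodality: Gain Limits of Beam Codebooks for Far-Field Holographic Metasurface Transceivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms for beam selection benefit from a mean received signal strength that is unimodal in the beam index. For a rectangular holographic metasurface with one far-field path, the HoloBeam algorithm of Ghosh, Hanawal and Zlatanov obtains unimodality from a coarse grid, whose best beam may deliver only $(2/\pi)^4\approx0.164$ of the full gain. We determine how much of this loss is unavoidable. Call a two-index codebook unimodal if all its rows rise to and fall from a peak that depends only on the user's first direction cosine, and likewise for its columns and the second cosine. Over any number of arbitrary unit-power beams, we prove that the best worst-case gain tends to $\kappa^2=0.613\ldots$ as both sides of the surface grow. Here $1/\kappa$ is the constant of the monotone-delta problem of Fourier analysis. Randomly dithered linear-phase beams reach $0.598$. In contrast, a fixed separable phase mask steered over uniform grids is asymptotically limited to $1/4$ at quarter-wavelength element spacing. Finally, if unimodality is required on a graph of treewidth at most $\tau$, the best worst-case gain is of order $\min\{1,\tau/K\}$, where $K$ is the shorter side in wavelengths.

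## I. Introduction

A holographic metasurface transceiver (HMT) forms narrow beams with a dense surface of phase-shifting elements. The direction of the user is not known in advance, so a good beam has to be learned from the received signal strength (RSS) of pilots. Side lobes make this difficult, because they create many local maxima.

HoloBeam [1] removes these maxima by discretization. When the two phase-shifting parameters are sampled at the spacing of the nulls of the beam, the mean RSS is unimodal in each of them [1, Lemma 1]. Two unimodal searches then locate the best beam. The cost is that a user between grid points may receive only $(2/\pi)^4$ of the full gain [1, Proposition 1]. This is a loss of $7.8$ dB, and no number of pilots reduces it.

We ask how far this pair of results can be improved. A designer could refine the grid, reshape the beams, give every beam its own shape, randomize the beams, or order them differently. Our main result is an asymptotically exact limit that covers all these choices at once.

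Our contributions, all for a single far-field path, are the following.

- **The optimal gain.** Among codebooks of unit-power beams with the row and column structure of HoloBeam (Definition 1), the best worst-case gain is $\kappa^2+O(K^{-1/4})$. Here $\kappa\approx0.783$, and $K$ is the shorter side in wavelengths. For large surfaces, the guarantee of [1] can be raised by $5.7$ dB and no further.
- **Fixed phase-only beams.** For $K\ge2$, no other unimodal grid of linear-phase beams improves on [1]. On a large array with quarter-wavelength spacing, a fixed separable phase mask steered over uniform grids adds less than $1.9$ dB.
- **Dithered phase-only beams.** Randomizing the two phase-shifting parameters comes within $0.11$ dB of $\kappa^2$.
- **Simpler search structures.** A codebook that is unimodal on a path or a tree has worst-case gain below $1/(2K)$. We find the optimal order for every bound on the treewidth.

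## II. Related Work

Unimodal bandits on paths and graphs are studied in [2], [3], and best-arm identification under unimodality in [4]. They are applied to beam selection in [1], [5], while [6] estimates the direction from the parametric form of the HMT channel. These works analyze learning with a given family of beams. Work on codebook design, such as [7], [8], studies coverage without requiring unimodality. We know of no published bound on the gain that is compatible with unimodality.

The closest mathematical work is that of Chirre, Dimitrov, Quesada-Herrera and Sousa [9] on the monotone-delta problem, which they attribute to Vaaler. In our terms, it asks for the largest peak gain $\kappa$ of a *single* beam without side lobes on a linear aperture. They reduce it to an eigenvalue problem, prove $1.2750<1/\kappa<1.27714$, and conjecture that $1/\kappa=1.2771\ldots$. The radial version in even dimensions is solved in [10].

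These results do not bound the gain of a codebook, since the beams of a unimodal codebook may have side lobes. The beams of HoloBeam do, and each has peak gain $1>\kappa$. The step from one beam to an arbitrary codebook is our main contribution.

We also confirm the four decimals conjectured in [9]. The quadratic form involved is the one that governs water sloshing under a strip-like opening. Its lowest frequency parameter $\pi/(2\kappa)\approx2.0061$ was computed in [11], [12], and we borrow the Legendre basis from that literature. Our treewidth bound adapts the standard bramble argument for grids [13].

Sec. III gives the model. Sec. IV treats fixed phase-only beams, Sec. V constructs better codebooks, and Sec. VI states the general limits. Sec. VII compares the values and Sec. VIII concludes. All proofs are in Sec. IX.

## III. Channel Model and Problem Formulation

### A. Channel Model

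The surface measures $K_x\times K_y$ wavelengths, and $K=\min\{K_x,K_y\}$. As in [1], the user has direction cosines $(\alpha_1,\alpha_2)\in[-1,1]^2$. We use the coordinates
$$(x,y)=(K_x\alpha_1,K_y\alpha_2)\in\mathcal R:=[-K_x,K_x]\times[-K_y,K_y].$$
Let $I=[-\frac12,\frac12]$ and $S(u)=\sin(\pi u)/(\pi u)$. Fourier transforms use the kernel $e^{-2\pi\mathrm iut}$.

A *beam* is a weight function $w\in L^2(I^2)$ with $\|w\|_2\le1$. It may be drawn at random, independently for each pilot. Its *gain* and its mean RSS are
$$f(x,y)=\mathbb E\,|\hat w(x,y)|^2,\qquad \mu=Gf(x,y)+\sigma^2,$$
where $G$ is the received power under perfect alignment and $\sigma^2$ is the noise variance.

The beams of [1] are the *linear-phase* beams $w(s,t)=e^{2\pi\mathrm i(bs+ct)}$, where $(b,c)=(K_x\beta_1,K_y\beta_2)$ are the scaled phase-shifting parameters. Their gain is $S^2(x-b)S^2(y-c)$.

### B. Problem Formulation

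A finite sequence has *peak* $p$ if it is nondecreasing up to index $p$ and nonincreasing from there on. Allowing ties only strengthens our upper bounds.

**Definition 1 (Unimodal codebook).** A finite array of beams with gains $f_{kl}$ is *unimodal* if there are maps $p_1,p_2$ such that, for every $(x,y)\in\mathcal R$:

- for each $l$, the sequence $k\mapsto f_{kl}(x,y)$ has peak $p_1(x)$;
- for each $k$, the sequence $l\mapsto f_{kl}(x,y)$ has peak $p_2(y)$.

The beams need not be separable or steered copies of one another, and $p_1,p_2$ need not be monotone. The *worst-case gain* of a codebook is
$$g=\min_{(x,y)\in\mathcal R}\ \max_{k,l}f_{kl}(x,y).$$

**Objective:** Find $g^*(K_x,K_y)$, the supremum of $g$ over all unimodal codebooks.

HoloBeam takes $b$ and $c$ on grids of step $1$. This codebook satisfies Definition 1, with the nearest grid points as peaks, and it shows that $g^*\ge(2/\pi)^4$.

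## IV. Discretizing the Phase-Shifting Parameters

The first natural attempt is a finer or nonuniform grid. It gains nothing.

**Proposition 1.** *Let $K\ge2$. If the linear-phase beams on grids $b_1<b_2<\cdots$ and $c_1<c_2<\cdots$ form a unimodal codebook, then $g\le(2/\pi)^4$.*

*Proof.* See Sec. IX-A.

The obstacle is the nulls of $S$, so the next attempt is to fill them with a fixed phase mask. For this question we model the individual elements, at the quarter-wavelength spacing simulated in [1]. A side with $M$ elements is $M/4$ wavelengths long. With mask entries $|\gamma_m|=1$, its pattern is
$$F(u)=\Big|\frac1M\sum_{m=0}^{M-1}\gamma_me^{-2\pi\mathrm imu/M}\Big|^2.\tag{1}$$
A separable mask steered to $(b,c)$ has gain $F_1(x-b)F_2(y-c)$, with both factors of the form (1).

**Theorem 1.** *For every $\epsilon>0$ there is $M_0$ with the following property. Consider an array with quarter-wavelength spacing and at least $M_0$ elements per side. Steer a fixed separable phase mask over uniform grids of $\beta_1$ and $\beta_2$ that run from $-1$ to $1$, with any steps. If the resulting codebook is unimodal, then $g\le\frac14+\epsilon$.*

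*Proof.* See Sec. IX-B.

The two end elements create a ripple in (1) that no choice of phases cancels. Hiding it requires spreading power over all directions, and the proof measures how much.

## V. Proposed Codebooks

Let $\mathcal P$ be the set of continuous, nonnegative, integrable functions on $\mathbb R$ whose Fourier transform vanishes outside $[-1,1]$. Let $\mathcal P_1$ consist of those with integral at most $1$. Krein's factorization theorem (see [9, Sec. 1.1]) states that $\mathcal P=\{|\hat w|^2:w\in L^2(I)\}$. Thus $\mathcal P_1$ is the set of gain patterns of a linear aperture. Define
$$\kappa=\sup\{F(0):F\in\mathcal P_1,\ uF'(u)\le0\text{ for all }u\}.$$
The supremum is attained by an even function [9, Theorem 1(a)], which we denote by $F_*$.

**Lemma 1.**

*(a) $0.78298<\kappa<0.783022$. In particular, $1/\kappa>1.2771$.*

*(b) There is an absolute constant $a>1$ such that $F(0)\le\kappa\int F$ for every $F\in\mathcal P$ with $uF'(u)\le0$ for $|u|\ge a$.*

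*Proof.* See Sec. IX-C.

Part (a) and the upper bound in [9] give the conjectured value $1/\kappa=1.2771\ldots$. Part (b) says that dropping monotonicity inside the main lobe does not raise the optimum.

For an integer $W\ge1$, put
$$\Phi_W(u)=\frac1W\int_{u-W/2}^{u+W/2}S^2(s)\,ds,\qquad\kappa_0=\Phi_1(0)=\frac2\pi\mathrm{Si}(\pi)-\frac4{\pi^2}=0.7736\ldots$$
Take increasing grids $(b_k)$ and $(c_l)$ that run from end to end of the sides of $\mathcal R$, with gaps at most $d$. We use two codebooks.

- **Tapered codebook.** Write $F_*=|\hat w_*|^2$ and steer $w_*(s)w_*(t)$ to each $(b_k,c_l)$. This uses amplitude control.
- **Dithered codebook.** For each pilot of arm $(k,l)$, use the linear-phase beam at $(b_k+U_1,c_l+U_2)$, where $U_1,U_2$ are independent and uniform on $I$. This uses only the two phase-shifting parameters.

**Proposition 2.** *Each $\Phi_W$ is even and nonincreasing on $[0,\infty)$. Both codebooks are unimodal, with worst-case gains at least*
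$$F_*(d/2)^2=\kappa^2-O(d^2)\qquad\text{and}\qquad\Phi_1(d/2)^2=\kappa_0^2-O(d^2),$$
*respectively. The claims for the dithered codebook also hold on the quarter-wavelength array.*

*Proof.* See Sec. IX-D.

The pattern $\Phi_1$ corresponds to the first basis function in [9, Sec. 3.2]. Dithering realizes it without amplitude control.

## VI. Analysis

Our main result shows that the tapered codebook is asymptotically optimal.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $K_x,K_y\ge1$,*
$$\kappa^2\le g^*(K_x,K_y)\le\kappa^2+CK^{-1/4}.$$
*If the peak maps of a unimodal codebook are nondecreasing, then even the average of $\max_{k,l}f_{kl}$ over $\mathcal R$ is at most $\kappa^2+CK^{-1/4}$.*

*Proof.* See Sec. IX-E.

The proof first shows that a high gain forces the beams to be almost ordered by direction. It then averages their patterns, each centered at the directions it serves. Unimodality in the beam index makes this average almost free of side lobes, and Lemma 1(b) applies.

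When $2K_x$ and $2K_y$ are integers, the grid of [1] has average gain $\kappa_0^2$. For large surfaces it is therefore within $0.11$ dB of the best average gain of any unimodal codebook with nondecreasing peak maps. Almost all the room for improvement is in the worst case.

One may also hope to replace the two phases of HoloBeam by one search along a path, or by a descent in a tree. Index the beams by the vertices of a finite graph. Call the codebook *unimodal on the graph* if, for each direction in $\mathcal R$ and each level, the beams with gain at least that level form a connected or empty set. This holds whenever every arm has a nondecreasing path to a common best arm.

**Theorem 3.** *For an integer $\tau\ge1$, let $g_\tau^*$ be the supremum of the worst-case gain over codebooks that are unimodal on some graph of treewidth at most $\tau$. Then*
$$\frac{\kappa_0^2\,\tau}{2(K+\tau)}\le g_\tau^*\le\min\Big\{1,\frac{\tau+1}{\lfloor2K\rfloor+1}\Big\}.$$
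*A codebook that is unimodal on a tree has $g\le1/(\lfloor2K\rfloor+1)$.*

*Proof.* See Sec. IX-F.

Physical directions satisfy $\alpha_1^2+\alpha_2^2\le1$. Applying the proofs to the inscribed square shows that the worst-case upper bounds of Theorems 2 and 3 also hold on this disc, with $K/\sqrt2$ in place of $K$.

## VII. Numerical Comparison

The table evaluates our bounds for codebooks satisfying Definition 1, in the limit of a large surface.

| Beams | Best worst-case gain | Loss (dB) |
|---|---|---|
| Linear phase, any grids | $0.164$ | $7.84$ |
| Fixed phase mask, as in Theorem 1 | at most $0.250$ | at least $6.02$ |
| Dithered linear phase | $0.598$ to $0.614$ | $2.12$ to $2.23$ |
| Arbitrary, unit power | $0.613$ | $2.12$ |

A very fine grid is not needed. The dithered codebook guarantees $0.203$ with $d=1$ and $0.459$ with $d=\frac12$.

The surface simulated in [1] has $K_x=K_y=100$. On it, every codebook that is unimodal on a path or a tree loses at least $23$ dB for some direction in $\mathcal R$.

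## VIII. Conclusion and Future Work

On a large surface, the row and column unimodality used by HoloBeam costs a factor $\kappa^2$ in worst-case gain. The rest of its discretization loss can be avoided, and dithering avoids nearly all of it.

Our bounds concern the probed beams, one of which carries the data in [1]. If a separate data beam is allowed, they limit only the pilot gain. For example, the undithered beam at the center of the best dithered arm has gain at least $S^4(d/2)$ for $d\le1$. We have not analyzed the number of pilots, which matters because a finer grid has smaller gaps between neighboring arms.

The exact constants for phase-only beams remain open. So does the case in which each peak map may depend on both direction cosines.

## IX. Appendix

We begin with four elementary facts.

**(F1)** If $f=|\hat w|^2\in\mathcal P_1$, then $|\hat w|\le1$ and $|\hat w'|\le\pi$, so $f\le1$ and $|f'|\le2\pi$. The largest eigenvalue of the Gram matrix of two plane waves gives
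$$f(u)+f(u')\le\big(1+|S(u-u')|\big)\int f.\tag{2}$$

**(F2)** If $f$ is the gain of a beam, then $f(\cdot,y)\in\mathcal P_1$ for each $y$, and $\int_{-K_y}^{K_y}f(\cdot,y)\,dy\in\mathcal P_1$. Indeed, $w_y(s)=\int_Iw(s,t)e^{-2\pi\mathrm iyt}dt$ satisfies $\|w_y\|\le1$ and $\int_{\mathbb R}\|w_y\|^2dy\le1$, and integration preserves the spectral condition. The same holds with $x$ and $y$ exchanged.

**(F3)** For $t$ uniform on $I$, the variance of $\cos(2\pi ht)$ is at most $(\pi h)^4/45$. This holds because $r\mapsto\cos\sqrt r$ is $\frac12$-Lipschitz and $(2t)^2$ has variance $4/45$.

**(F4)** Call functions $f_1,\dots,f_N$ a *unimodal family* on $[-K,K]$ if $k\mapsto f_k(x)$ has a peak $p(x)$ for each $x$ in this interval. Its *gain* is $\min_x\max_kf_k(x)$. A product codebook with nonzero factors is unimodal exactly when both factors are unimodal families. Its worst-case gain is the product of their gains.

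In one-dimensional statements, $K$ stands for either $K_x$ or $K_y$.

### A. Proof of Proposition 1

Suppose that $f_k(x)=S^2(x-b_k)$ is a unimodal family with gain above $4/\pi^2$. Then every $x\in[-K,K]$ is at distance less than $\frac12$ from the grid. Hence there are consecutive points $b_k\le0<b_{k+1}$ with $b_{k+1}-b_k<1$.

Take $x=b_k-1\in[-2,-1]$. Then $f_k(x)=0$ and $f_{k+1}(x)>0$. The grid point nearest to $x$ has index below $k$ and positive gain. This contradicts unimodality, and (F4) completes the proof. ∎

### B. Proof of Theorem 1

By (F4), it suffices to rule out each fixed gain $g>\frac12$ in one dimension for large $M$. Suppose that, for arbitrarily large $M=4K$, the functions $f_k(x)=F(x-b_k)$ form a unimodal family with gain at least $g$. Here $F$ has the form (1), and the grid runs from $-K$ to $K$ with step $d$. The function $F$ has period $M$, integral $1$ over a period, and $|F'|\le2\pi$.

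**Step 1: Location of the main lobe.** Let $\Sigma=\{u\in[-2K,2K]:F(u)\ge g\}$. Two normalized steering vectors at cyclic distance $z$ have inner product of modulus at most $1/(2z)$. As in (2), any two points of $\Sigma$ are therefore within cyclic distance $L=1/(4g-2)$.

The direction $x=0$ gives a point of $\Sigma$ in $[-K,K]$. So, for large $M$, the ordinary diameter of $\Sigma$ is at most $L$. The directions $\pm K$ give a nonnegative and a nonpositive point of $\Sigma$. Hence $\Sigma\subset[-L,L]$ and $|x-b_{p(x)}|\le L$ for all $x\in[-K,K]$.

The closed sets $\{f_k\ge g\}$ cover $[-K,K]$ and none covers it alone, so two of them meet there. By unimodality, two consecutive ones meet. Thus some $u_0$ satisfies $u_0,u_0-d\in\Sigma$, and $d\le L$.

Let $w_M$ be the step function on $I$ with values $\gamma_m$ on $M$ equal cells, so that $|\hat w_M(u)|^2=F(u)S^2(u/M)$. Pass to a subsequence on which $w_M\to w$ weakly in $L^2$, $d\to d_\infty$, and $u_0$ converges. Then $F\to|\hat w|^2$ locally uniformly. With $E=\|w\|^2\le1$, inequality (2) gives
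$$2g\le E\big(1+|S(d_\infty)|\big).\tag{3}$$

**Step 2: The power needed to hide the ripple.** Put $D(u)=F(u-d/2)-F(u+d/2)$, so that
$$f_{k+1}(x)-f_k(x)=D(x-b_k-d/2).$$
Unimodality and $|x-b_{p(x)}|\le L$ give $uD(u)\ge0$ for $L<|u|\le(M-d)/2$.

Fix $R\ge2L$ and set
$$\Lambda=\frac{M-d}2-R,\qquad\Omega=\{R\le|u|\le R+\Lambda\},\qquad\eta=\int_{R-L\le|u|\le M/2}F.$$
Change variables in the two terms of $\int_R^{R+\Lambda}(u-R)D(u)\,du$. The resulting weight on $F$ is at most $d$ and is supported in $[R-d/2,M/2]$. The negative side is symmetric, so
$$\int_\Omega(|u|-R)\frac{|D(u)|}{d}\,du\le\eta.$$

The geometric mean of $|u|-R$ on $\Omega$ is $\Lambda/e$. By the AM–GM inequality, the geometric mean of $|D|/d$ on $\Omega$ is at most $e\eta/(2\Lambda^2)$. The rest of the period is a fraction $\theta=O(1/M)$ of it, and there $|D|/d\le2\pi$.

Since $|\gamma_0|=|\gamma_{M-1}|=1$, the top Fourier coefficient of $M^2D$ has modulus $2|\sin(\pi d(1-1/M))|$. By Jensen's formula, the geometric mean of the modulus of a polynomial on the unit circle is at least the modulus of its leading coefficient. Therefore
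$$\frac{2|\sin(\pi d(1-1/M))|}{d}\le\Big(\frac{eM^2\eta}{2\Lambda^2}\Big)^{1-\theta}(2\pi M^2)^\theta.$$

Let $M\to\infty$ and then $R\to\infty$, so that $\eta\to1-E$. We obtain $\pi|S(d_\infty)|\le e(1-E)$. Because $e<\pi$, inequality (3) yields $2g\le E(2-E)\le1$, a contradiction. ∎

### C. Proof of Lemma 1

We use [9, Lemma 6 and its proof] in the following form. The even members of $\mathcal P$ that are nonincreasing on $[0,\infty)$ are exactly the functions
$$F(u)=\int_{|u|}^\infty\frac{|\hat v(s)|^2}{s}\,ds,\tag{4}$$
where $v\in L^2(I)$ has mean zero and $|\hat v|$ is even. For these functions,
$$\int F=\|v\|^2,\qquad F(0)=Q(v):=\frac12\int_{\mathbb R}\frac{|\hat v(s)|^2}{|s|}\,ds.$$

**The extremal function.** Both $Q(v)$ and $\|v\|^2$ split over the even and odd parts of $v$. If $v$ is even with mean zero, (F3) gives $|\hat v(s)|^2\le(\pi s)^4\|v\|^2/45$. Hence
$$Q(v)\le\frac12\|v\|^2+\int_0^1\Big(\frac1s-1\Big)|\hat v(s)|^2ds\le\Big(\frac12+\frac{\pi^4}{900}\Big)\|v\|^2\le0.61\|v\|^2.$$

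If $v$ is odd, then $\hat v(s)=-2\mathrm i\int_0^{1/2}v(t)\sin(2\pi st)\,dt$. Identify odd functions with their restrictions to $(0,\frac12)$. Then $Q(v)=\langle Tv,v\rangle$, where $T$ has the positive kernel $\ln\frac{t+t'}{|t-t'|}$. Its squared Hilbert–Schmidt norm is
$$\frac14\int_0^1\ln^2\frac{1+r}{1-r}\,dr=\frac{\pi^2}{12}.$$

The test function in part (a) below shows that the largest eigenvalue of $T$ exceeds $0.61$. This eigenvalue is therefore $\kappa$. As the kernel is positive, there is a unit eigenfunction $v_*$ for $\kappa$ that is nonnegative on $(0,\frac12)$. We take $F_*$ to be the function (4) built from $v_*$.

**Part (b).** The sine formula shows that $|\hat v_*(u)/u|$ is positive on $[0,1]$, including its limit at $0$. By continuity it is positive on $[0,a]$ for some $a>1$. Thus $F_*'(u)\le-cu$ on $[0,a]$ for some $c>0$.

Let $F$ be as in (b). Replacing it by its even part, we may assume that it is even, and then $F'(u)=O(u)$ on $[0,a]$. For large $B$, the function $F+BF_*$ is nonincreasing on all of $[0,\infty)$. Hence $F(0)+B\kappa\le\kappa(\int F+B)$, which proves (b).

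**Part (a).** Let $e_n(t)=P_n(2t)$ for odd $n$, where $P_n$ is the Legendre polynomial. These functions are an orthogonal basis of the odd functions, with $\|e_n\|^2=1/(2n+1)$. Their transforms are $(-\mathrm i)^nj_n(\pi s)$, where $j_n$ is the spherical Bessel function. The Weber–Schafheitlin integral [14, Eq. 10.22.57] gives
$$q_{mn}:=\langle Te_m,e_n\rangle=\frac{2}{(m+n)(m+n+2)\big(1-(m-n)^2\big)}.$$

Take $v=e_1-0.395e_3$. Then $\|v\|^2=0.355622\ldots$ and $\rho:=Q(v)/\|v\|^2=0.7829802\ldots$, which proves the lower bound. Moreover,
$$Tv=\sum_{n\text{ odd}}(2n+1)(q_{1n}-0.395q_{3n})\,e_n.$$
The squared norms of the first components of $Tv-\rho v$ are bounded as follows.

| $n$ | 1 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|
| Bound, in units of $10^{-6}$ | 0.01 | 0.03 | 2.91 | 1.14 | 0.33 |

For $n\ge11$ we have $|q_{1n}|\le2n^{-4}$ and $1\le q_{3n}/q_{1n}\le2$. The squared norm of the $n$th component is then at most $3.07n^{-7}$. By convexity, these terms sum to at most $\frac{3.07}2\int_{10}^\infty s^{-7}ds<0.26\cdot10^{-6}$. In total, $\|Tv-\rho v\|^2<4.7\cdot10^{-6}$.

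Every other eigenvalue of $T$ is at most $(\pi^2/12-\rho^2)^{1/2}<0.458$. Hence $\langle(T-\kappa)(T-0.458)v,v\rangle\ge0$. Rearranging gives Temple's inequality,
$$\kappa\le\rho+\frac{\|Tv-\rho v\|^2}{(\rho-0.458)\|v\|^2}<0.782981+\frac{4.7\cdot10^{-6}}{0.324\cdot0.355}<0.783022.\qquad∎$$

### D. Proof of Proposition 2

The function $\Phi_W$ is even, and $W\Phi_W'(u)=S^2(u+W/2)-S^2(u-W/2)$. Since $W$ is an integer, the two terms have the same numerator. For $u\ge0$ the first denominator is at least as large as the second, so $\Phi_W'(u)\le0$.

Both codebooks have gains $F(x-b_k)F(y-c_l)$, with $F=F_*$ or $F=\Phi_1$. In both cases $F$ is smooth, even and nonincreasing on $[0,\infty)$. The nearest grid points are therefore peaks, and they lie within distance $d/2$.

On the quarter-wavelength array, $S^2(u)$ is replaced by $\sin^2(\pi u)/(M\sin(\pi u/M))^2\ge S^2(u)$. For $W=1$, the same comparison of denominators holds for $0\le u\le M/2$. This range covers all distances between a direction and a grid point. ∎

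### E. Proof of Theorem 2

The lower bound follows from Proposition 2 as $d\to0$. The upper bound needs three lemmas. The first shows that the directions in which a beam is strong form a short interval.

**Lemma 2.** *If $f\in\mathcal P_1$ and $g\ge0.61$, then $\{f\ge g\}$ is empty or a closed interval of length less than $1$.*

*Proof.* For $|u|\ge1$, $|S(u)|$ is at most the height $0.2172\ldots$ of the first side lobe. By (2), any two points of the set are at distance less than $1$. The set is closed, so it remains to show that it contains midpoints. After a translation, assume $f(\pm h)\ge g$ with $0<h<\frac12$.

For $t$ uniform on $I$, let $m$ and $V$ be the mean and variance of $\cos(2\pi ht)$, and let $A$ be the mean of $\sin^2(2\pi ht)$. Then $m>0$, $m^2=1-A-V$ and $A<\frac12$. The functions
$$1,\qquad\frac{\cos(2\pi ht)-m}{\sqrt V},\qquad\frac{\sin(2\pi ht)}{\sqrt A}$$
are orthonormal. Write $f=|\hat w|^2$, and let $r_0,r_1,r_2$ be the moduli of the coefficients of $w$ along them. Then $f(0)=r_0^2$, $r_0^2+r_1^2+r_2^2\le1$, and
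$$g\le\tfrac12\big(f(h)+f(-h)\big)\le(mr_0+\sqrt V\,r_1)^2+Ar_2^2.$$

Put $B=1+A-A/g>0$. We claim that
$$m^2/B+V/A\le1.\tag{5}$$
Given (5), the Cauchy–Schwarz inequality yields
$$g\le Br_0^2+A(r_1^2+r_2^2)\le A+(1-A/g)\,r_0^2.$$
Since $A<g$, this gives $f(0)\ge g$.

Inequality (5) is equivalent to $V(1-A/g)\le A^2(2-1/g)$. Let $z=\pi h$ and $q=1-z^2/5\in(\frac12,1)$. Then
$$A=\frac12\Big(1-\frac{\sin2z}{2z}\Big)\ge\frac{z^2q}3=\frac53q(1-q).$$
With (F3), this gives $A^2\ge5q^2V$. So it suffices to show that $1-A/g\le5q^2(2-1/g)$.

Both sides are affine in $1/g\in[1,\frac53]$, so we check the endpoints. At $1/g=1$ the inequality follows from $5q^2>1$. At $1/g=\frac53$ it reads $A+q^2\ge\frac35$, and indeed $A+q^2\ge\frac53q-\frac23q^2\ge\frac23$. ∎

In the next two lemmas, $f_1,\dots,f_N\in\mathcal P_1$ is a unimodal family on $[-K,K]$ with peak map $p$, and $K\ge1$. We write
$$\bar p(x)=\max_{-K\le x'\le x}p(x'),\qquad J=[-K,K-1].$$
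We call $p$ *almost ordered* if $p(x')\le p(x)$ whenever $x'\le x-1$.

**Lemma 3.** *Suppose the family has gain at least $g\ge0.61$ and $p(-K)\le p(K)$. Then $p$ is almost ordered, and $f_{\bar p(x)}(x)\ge g$ for all $x\in J$.*

*Proof.* Let $I_k=\{f_k\ge g\}$. We first show that if $x_1\le x_2$ and $k$ lies between $p(x_1)$ and $p(x_2)$, inclusive, then $I_k$ meets $[x_1,x_2]$. The closed sets $\bigcup_{m\le k}I_m$ and $\bigcup_{m\ge k}I_m$ cover $[x_1,x_2]$, and both meet it. They therefore share a point of it, and at that point unimodality gives $f_k\ge g$.

Let $x'\le x-1$. Consider the integer interval with ends $p(-K),p(x')$ and the one with ends $p(x),p(K)$. A common element $k$ would make $I_k$ meet both $[-K,x']$ and $[x,K]$, contrary to Lemma 2. So the two intervals are disjoint. Since $p(-K)\le p(K)$, the first lies below the second, and $p(x')<p(x)$.

Now let $x\in J$ and $k=\bar p(x)$. Then $k=p(x')$ for some $x'\le x$, so $x'\in I_k$. Also $p(x)\le k\le p(K)$, so $I_k$ meets $[x,K]$. By Lemma 2, $x\in I_k$. ∎

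**Lemma 4.** *Suppose $p$ is almost ordered, and let $E_k=\int_{-K}^Kf_k$. There is an absolute constant $C_1$ such that*
$$\frac1{|J|}\int_Jf_{\bar p(x)}(x)\,dx\le\frac\kappa{|J|}\int_JE_{\bar p(x)}\,dx+C_1K^{-1/4}.$$

*Proof.* Define the averaged pattern
$$F(u)=\frac1{|J|}\int_Jf_{\bar p(x)}(x+u)\,dx.$$
It lies in $\mathcal P_1$, and $F(0)$ is the left side of the claim.

*The average is almost monotone.* Fix $u>1$, and let $J_u$ be the interval of $x\in J$ with $|x+u|\le K$. On $J_u$, the function $\psi(x)=f_{\bar p(x)}(x+u)$ is piecewise smooth with values in $[0,1]$. At an interior jump $t$ of $\bar p$, we have $\bar p(t-)\le\bar p(t+)\le p(t+u)$, because $p$ is almost ordered. Unimodality in direction $t+u$ shows that the jump of $\psi$ is nonnegative. Hence
$$\int_{J_u}f'_{\bar p(x)}(x+u)\,dx\le1.$$

The rest of $J$ has length at most $u$ and contributes at most $2\pi u$, by (F1). For $u<-1$ we have $p(t+u)\le\bar p(t-)\le\bar p(t+)$, so the jumps are nonpositive and the signs reverse. Since $|J|\ge K$,
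$$\operatorname{sgn}(u)F'(u)\le8|u|/K\qquad\text{for }|u|\ge1.\tag{6}$$

*A small correction makes it monotone outside the main lobe.* Put
$$\varphi(u)=\big(\Phi_1(u/2)/\kappa_0\big)^2,\qquad\Psi(u)=\int_{|u|}^\infty s\varphi(s)\,ds.$$
The function $\varphi\in\mathcal P$ is even and nonincreasing on $[0,\infty)$, with $\varphi(0)=1$ and $\varphi(u)=O(u^{-4})$. Thus $\Psi$ is integrable, and $\Psi'=-u\varphi$ shows that $\Psi\in\mathcal P$. With $R=K^{1/4}$, define
$$H(u)=F(u)\varphi(u/R)+\frac{8R^2}K\Psi(u/R).$$

By (6), $uH'(u)\le0$ for $|u|\ge1$. The spectrum of $H$ lies in $[-\nu,\nu]$, where $\nu=1+1/R$. We may assume $\nu\le a$, since bounded $K$ is covered by enlarging $C_1$. Lemma 1(b), applied to $H(u/\nu)$, gives
$$F(0)\le H(0)\le\kappa\nu\int H.$$

To bound $\int F(u)\varphi(u/R)\,du$, separate the pairs $(x,u)$ with $|x+u|\le K$ from the others. The former contribute at most $|J|^{-1}\int_JE_{\bar p(x)}dx$. The latter contribute at most $K^{-1}\int|u|\varphi(u/R)\,du=O(R^2/K)$. The second term of $H$ has integral $O(R^3/K)$. Since $E_k\le1$ and $R^3/K=1/R=K^{-1/4}$, the claim follows. ∎

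**Completion of the proof.** Take a unimodal codebook with worst-case gain $g$. As $\kappa^2>0.613$, we may assume $g\ge0.61$. Reversing the order of an index if necessary, assume $p_1(-K_x)\le p_1(K_x)$ and $p_2(-K_y)\le p_2(K_y)$. With $J=[-K_y,K_y-1]$, define
$$\phi_k(x)=\frac1{|J|}\int_J\int_{-K_y}^{K_y}f_{k,\bar p_2(y)}(x,y')\,dy'\,dy.$$

Fix $x\in[-K_x,K_x]$. By (F2), the functions $f_{p_1(x),l}(x,\cdot)$ lie in $\mathcal P_1$. They form a unimodal family with peak map $p_2$ and gain at least $g$. Lemmas 3 and 4 give
$$g\le\kappa\,\phi_{p_1(x)}(x)+C_1K^{-1/4}.\tag{7}$$

By (F2) again, $\phi_k\in\mathcal P_1$. The sequence $k\mapsto\phi_k(x)$ is an integral of sequences with the same peak $p_1(x)$, so it has that peak too. Let $g'$ be the gain of this unimodal family. Either $g'<0.61$, or Lemmas 3 and 4 apply to it. In both cases $g'\le\kappa+C_1K^{-1/4}$. Minimizing (7) over $x$ gives $g\le\kappa^2+2C_1K^{-1/4}$.

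If $p_1,p_2$ are nondecreasing, then $\bar p_i=p_i$, and Lemma 4 applies with no condition on the gain. Thus (7) holds with $g$ replaced by the average of $f_{p_1(x),p_2(y)}(x,y)$ over $y\in J$. Average this inequality over $x\in[-K_x,K_x-1]$ and apply Lemma 4 to $(\phi_k)$. The two omitted strips change the average over $\mathcal R$ by $O(1/K)$. ∎

### F. Proof of Theorem 3

**Upper bound.** Gains never exceed $1$. Let $g$ be the worst-case gain, and say that a beam *serves* a direction if its gain there is at least $g$. Choose $N=\lfloor2K\rfloor+1$ vertical lines and $N$ horizontal lines across $\mathcal R$, each set at unit spacing. A *cross* is the union of one vertical and one horizontal line, restricted to $\mathcal R$. For a cross $Z$, let $B_Z$ be the set of beams that serve a point of $Z$.

Each $B_Z$ is connected in the graph. Otherwise it splits into two nonempty parts with no edge between them. The beams that serve one direction form a connected set, so they lie in one part. The points served by the two parts would then split the connected set $Z$ into two disjoint nonempty closed sets.

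Any two crosses meet, so any two sets $B_Z$ meet. In a tree decomposition of width at most $\tau$, the bags that meet a given connected set form a subtree. Pairwise intersecting subtrees of a tree have a common node. Hence one bag $X$, with $|X|\le\tau+1$, meets every $B_Z$. If the graph is a tree, the $B_Z$ are themselves subtrees, and we may take $|X|=1$.

It follows that $X$ serves a point on every vertical line or a point on every horizontal line, since otherwise it would miss a cross. In one coordinate, these $N$ points differ by nonzero integers. Their plane waves are therefore orthonormal on $I^2$. By Bessel's inequality, the gains of any one beam at these points sum to at most $1$. Hence $Ng\le|X|$.

**Lower bound.** Assume $K=K_y$, and put $W=\lceil2K/\tau\rceil+1$. Let $c_1,\dots,c_\tau$ be the midpoints of $\tau$ equal subintervals of $[-K,K]$. Let $(b_k)$ be a grid as in Sec. V. Dithering linear-phase beams over $1\times W$ rectangles gives the gains
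$$\Phi_1(x-b_k)\,\Phi_W(y-c_l).$$

Both factors are even and nonincreasing on $[0,\infty)$ by Proposition 2, so this codebook satisfies Definition 1. It is therefore unimodal on a grid graph with $\tau$ rows, whose treewidth is at most $\tau$.

Every $y\in[-K,K]$ is within $K/\tau\le(W-1)/2$ of some $c_l$. The window that defines $\Phi_W(y-c_l)$ then contains $I$, so $\Phi_W(y-c_l)\ge\kappa_0/W$. Letting $d\to0$ and using $W\le2(K+\tau)/\tau$ proves the bound. ∎
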